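\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Spectral Alignment of Locally Tree-Like Ramanujan Graphs\\ Under Adversarial Edits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To align two graphs is to find a bijection between their nodes that creates as few mismatched edges as possible. Regular graphs are a difficult case, because degrees and tree-shaped neighborhoods do not tell their nodes apart. We give a worst-case guarantee for this case. Fix $d\ge3$. Suppose that the first graph is $d$-regular on $n$ nodes, that its nontrivial eigenvalues are at most $2\sqrt{d-1}+1/\log^2n$ in absolute value, and that its balls of radius $\alpha\log n$ contain at most one cycle, for a fixed $\alpha>0$. Almost all $d$-regular graphs qualify. The second graph is any graph on $n$ nodes. Our deterministic polynomial-time algorithm approximates the minimum number of mismatches within a constant factor whenever this minimum is at most $cn\log\log n/\log n$. It therefore always achieves the ratio $O(\log n/\log\log n)$. In time $n^{O(1)}\exp(n^{O(\eps)})$, the constant factor extends to $\eps n$ mismatches. When the first graph is random and $\eps$ is small, the algorithm also recovers the hidden bijection, with a number of errors at most proportional to the number of adversarial edits. A lower bound for low-degree polynomial affinity matrices gives evidence that the order $\log\log n/\log n$ cannot be improved, even for random edits.
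\end{abstract}

\section{Introduction}
Graph alignment, also called network alignment or graph matching, asks for a correspondence between the nodes of two graphs under which their edges agree as far as possible. It is used to compare biological networks, to match images, and to link accounts across social networks.

Let $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ be simple graphs with $n$ nodes each. For a bijection $\pi:V_1\to V_2$, put
\begin{equation}
\mis(\pi)=|\pi(E_1)\,\triangle\,E_2|,\qquad \OPT=\min_\pi\mis(\pi).
\end{equation}
Thus $\mis(\pi)$ counts \emph{mismatches}, and $\OPT$ is the edit distance between the graphs. Computing it is a quadratic assignment problem.

Feizi et al.\ \cite{feizi} proposed two spectral methods for this problem. EigenAlign rounds the leading eigenvector of an \emph{alignment graph}, whose nodes are candidate pairs. LowRankAlign searches over signed combinations of a few eigenvectors. They singled out regular graphs as one of the hardest inputs, and observed that LowRankAlign aligns isomorphic random regular graphs on which the other methods they tested fail. This raises the question of whether regular graphs can be aligned efficiently when they are not isomorphic. The later theory for sparse Erd\H{o}s--R\'enyi graphs does not answer it, since that theory relies on differences between tree-shaped neighborhoods. Ganassali \cite{thesis} lists the limits of regular graph alignment as an open problem.

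Here we answer the question for fixed degree, with no probabilistic assumption on the edits. Throughout, $d\ge3$ and $\alpha>0$ are fixed, $q=d-1$, and $n$ is large. For a $d$-regular graph with eigenvalues $d=\lambda_1\ge\dots\ge\lambda_n$, write $\lambda(G)=\max_{i\ge2}|\lambda_i|$. Call a graph \emph{$\alpha$-tree-like} if every ball of radius $\alpha\log n$ induces a subgraph with at most one cycle. Our main class of inputs is given by
\begin{equation}\label{eq:class}
G_1\text{ is $d$-regular and $\alpha$-tree-like},\qquad \lambda(G_1)\le2\sqrt q+1/\log^2n .
\end{equation}
This condition can be checked in polynomial time. For a suitable $\alpha$ it holds for almost all $d$-regular graphs, and for the non-bipartite Ramanujan graphs of \cite{lps}. We assume nothing about $G_2$. We develop two deterministic algorithms.

{\bf 1. ListAlign} solves the restricted alignment problem of \cite{feizi}, in which $kn$ candidate pairs are given. It applies to every $\alpha$-tree-like $d$-regular expander and every $k\le n^{\eta}$, where $\eta>0$ is a constant, and takes time $2^{O(k)}n^{O(1)}$. An adversary may choose the false candidates, remove $\eta n$ true candidates, and edit $\eta n$ edges (Theorem \ref{thm:list}).

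{\bf 2. WalkAlign} needs no candidates. It constructs them and then calls ListAlign. Under \eqref{eq:class}, if $\OPT\le\eps n$, it finds a bijection with $O(\OPT)$ mismatches in time $n^{O(1)}\exp(n^{O(\eps)})$ (Theorem \ref{thm:main}). This time is polynomial for
\[
\eps=c\,\frac{\log\log n}{\log n},
\]
where $c>0$ is a constant. Hence the edit distance from $G_1$ to any graph can be approximated within $O(\log n/\log\log n)$ in polynomial time (Corollary \ref{cor:approx}).

For a random $G_1$ and small $\eps$, WalkAlign also recovers the hidden bijection (Theorem \ref{thm:random}). In the other direction, once a random $\eps$ fraction of the edges is rewired, with $\eps\log n\to\infty$, affinity matrices of polynomial degree $n^{c\eps}$ carry almost no signal in the sense of Theorem \ref{thm:lower}. This is evidence, though not proof, that the noise level and the approximation ratio above have the optimal order.

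Section \ref{sec:prior} discusses earlier work. Sections \ref{sec:list} and \ref{sec:walk} present the algorithms, and Section \ref{sec:random} treats random regular graphs. The proofs are collected in Section \ref{sec:proofs}.

\section{Review of Prior Work}\label{sec:prior}
We divide the related work into four groups.

{\bf 1. Methods for correlated random graphs:} Spectral alignment of Gaussian matrices is analyzed in \cite{glm,grampa}. Correlated Erd\H{o}s--R\'enyi graphs can be aligned at a constant noise level through degree statistics of neighborhoods \cite{mrt} or through tree counts \cite{mwxy}. At tree-like nodes of a regular graph these statistics are constant. The leading eigenvector used by unrestricted EigenAlign is constant as well. The best overlap of two \emph{independent} random regular graphs is studied in \cite{dm}.

{\bf 2. Methods with seeds:} Guessing the images of a few nodes goes back to Lipton \cite{lipton}. The closest earlier algorithm is that of Mossel and Xu \cite{mx}. They compare the seeds found in large neighborhoods of two nodes. By enumerating seeds, they align sparse correlated Erd\H{o}s--R\'enyi graphs in subexponential time. Our first comparison of nodes is of their type. In the polynomial-time regime, however, we have fewer than $\log n$ seeds, and an adversary can make false pairs score well. The remaining steps of our algorithms deal with these two problems.

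{\bf 3. Spectral methods on expanders:} Unique games are easy on expanders \cite{akkstv}, and they can be attacked by searching a top eigenspace \cite{kolla,abs}. Alignment is not a unique game, since the image of a node leaves $d$ choices for the image of a neighbor. The central step of ListAlign removes this ambiguity. Its analysis adapts the averaging over non-backtracking walks of Alon, Hoory and Linial \cite{ahl}. We then use the eigenspace search of \cite{kolla}. We also borrow sampling by expander walks \cite{aks} and iterative decoding on expanders \cite{ss}. Lemma \ref{lem:spread} uses the scarcity of short cycles to control eigenvalues near $\pm2\sqrt q$, as Nestoridi and Sarnak do \cite{ns}.

{\bf 4. Low-degree lower bounds:} Failure of low-degree polynomials is a standard form of evidence for hardness \cite{kwb}, although it has exceptions \cite{bhjk}. Ding, Du and Li \cite{ddl} prove such a bound for correlated Erd\H{o}s--R\'enyi graphs, and we follow them in excluding dense subgraphs. Yu \cite{yu} treats noisy lifts of regular graphs up to degree $c\log n$, by reducing symmetric polynomials to cycle counts. We use the same rewiring noise and a similar reduction, to counts of leafless subgraphs.

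\subsection{Graph Alignment and Robust Isomorphism}
The case $\OPT=0$ is graph isomorphism. For bounded degree it is solvable in polynomial time \cite{luks}, and random regular graphs have efficient canonical labelings \cite{bollobas,isaev}. These results do not cover edits. O'Donnell, Wright, Wu and Zhou \cite{owwz} formulated \emph{robust} isomorphism: given nearly isomorphic graphs, find a near-isomorphism. They showed that it has no polynomial-time algorithm on general graphs, assuming Feige's random 3XOR hypothesis. The approximation scheme of \cite{afk} has additive error $\eps n^2$, which gives no information for sparse graphs. We know of no earlier guarantee for robust isomorphism of Ramanujan graphs, or of random regular graphs of fixed degree.

\section{ListAlign Algorithm}\label{sec:list}
\subsection{Problem Formulation and Notation}\label{sec:notation}
In this section $G_1$ is $d$-regular and $\alpha$-tree-like, and $\lambda(G_1)\le(1-\gamma)d$ for a fixed $\gamma>0$. Constants may depend on $d,\alpha,\gamma$. The letters $c,C$ denote positive constants that may change from line to line.

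A graph with symmetries has several good alignments, so our algorithms produce lists.

\begin{definition}
A list of bijections \emph{covers} $\pi$ if one of its members differs from $\pi$ on at most $C\,\mis(\pi)$ nodes.
\end{definition}

Changing a bijection on $b$ nodes changes $\pi(E_1)$ in at most $2db$ pairs. So if a list covers an optimal bijection, its best member has $O(\OPT)$ mismatches. Also $|E_2|\le|E_1|+\OPT$, so every bijection $\sigma$ satisfies
\begin{equation}\label{eq:trivial}
\mis(\sigma)\le dn+\OPT .
\end{equation}

Both algorithms start by deleting all edges of $G_2$ at nodes of degree greater than $d$. A node of degree $b>d$ meets at least $b-d\ge b/(d+1)$ mismatches under any bijection. Hence this deletion multiplies each $\mis(\pi)$ by at most $2d+3$. For the purpose of covering, we may therefore assume that $G_2$ has maximum degree at most $d$.

An \emph{arc} is an oriented edge, and $G_1$ has $N=dn$ arcs. Write $e\to e'$ if $e'$ starts at the head of $e$ and is not its reverse. Let $P$ be the transition matrix of the non-backtracking walk on the arcs of $G_1$. It is doubly stochastic. Let $A_t(u,w)$ and $A'_t(v,w')$ count non-backtracking walks with $t$ edges between nodes of $G_1$ and of $G_2$, respectively. The rows of $A_t$ sum to $D_t=dq^{t-1}$. We write $J$ for the orthogonal projection onto constant vectors.

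By \cite[Proposition 3.1]{lp}, $qP$ is unitarily similar to a block diagonal matrix. Its blocks are $q$, entries $\pm1$, and a triangular $2\times2$ block for each $i\ge2$. The latter has the roots of $x^2-\lambda_ix+q$ on its diagonal, and an off-diagonal entry of modulus at most $2q$. So we can fix a constant integer $r\ge2$ with
\begin{equation}\label{eq:r}
\|P^{r-1}-J\|\le\frac1{12d},\qquad\text{and hence}\qquad \|P^r-J\|\le\frac14,\quad \|A_r/D_r-J\|\le\frac1{12d}.
\end{equation}

\begin{definition}
The \emph{non-backtracking alignment graph} has a \emph{state} $x=(e,f)$ for each arc $e$ of $G_1$ and each arc $f$ of $G_2$. We say that $x$ lies \emph{over} $e$. There is a transition $(e,f)\to(e',f')$ when $e\to e'$ and $f\to f'$. The \emph{head} of $x$ is the pair formed by the heads of $e$ and $f$, and its \emph{tail} is defined likewise. The state $\bar x$ is obtained by reversing both arcs.
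\end{definition}

\subsection{ListAlign Algorithm}
Let $\eta>0$ be a small constant.

\begin{alg}[ListAlign]\label{alg:list}
The input consists of $G_1$, $G_2$ and a set $\cR\subseteq V_1\times V_2$ with $|\cR|\le kn$.

{\bf Step 1, A Weighting Step:} Put $L=k/\eta$, and remove all pairs that contain a node lying in more than $L$ pairs. Keep the states whose head and tail both remain in $\cR$, and let $B$ be the $0/1$ matrix of transitions among them. With $g=\lfloor\alpha\log n\rfloor$ and $z=q(2L)^{1/g}$, compute
\[
h=\sum_{i=0}^{g-1}z^{-i}B^i\one .
\]

{\bf Step 2, A Locking Step:} Among its successors over any one arc, a state \emph{prefers} the one with the largest value of $h$. A transition $x\to y$ is \emph{locked} if $x$ prefers $y$ and $\bar y$ prefers $\bar x$. Let $K$ be the $0/1$ matrix of locked transitions, and put $Q=(K+K^T)/(2q)$.

{\bf Step 3, An Eigenspace Search Step:} Put $\tau=1/(32r^2)$. Let $\cV$ be the span of the eigenvectors of $Q$ with eigenvalue at least $1-\tau$. Take a $\sqrt{\eta n}$-net of the ball of radius $\sqrt N$ in $\cV$. Each net point $\xi$ defines a map $\sigma:V_1\to V_2$ as follows. Among the states with a head of the form $(u,v)$, choose the one that maximizes $\xi$, and set $\sigma(u)=v$.

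{\bf Step 4, A Correction Step:} For each such map, repeat $\lceil\log_2n\rceil$ times the simultaneous update
\begin{equation}\label{eq:update}
\sigma(u)\leftarrow\arg\min_{v\in V_2}\ \sum_{w'\in V_2}\Big|A'_r(v,w')-\sum_{w:\,\sigma(w)=w'}A_r(u,w)\Big| .
\end{equation}
Keep the values that $\sigma$ takes exactly once, extend them to a bijection, and add it to the list.
\end{alg}

Ties and empty choices are resolved arbitrarily. We describe the computations in exact arithmetic. Inverse polynomial accuracy is enough, since all estimates tolerate a constant factor.

The idea behind the first two steps is as follows. Walks in the alignment graph can multiply by $q^2$ per step. If the lists are short and $G_1$ is tree-like, they multiply by little more than $q$. The states of a good alignment already produce almost this much growth. So at most of these states, the correct successors must carry nearly all of the weight $h$.

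\subsection{Computational Complexity and Performance of ListAlign}
\begin{theorem}\label{thm:list}
There is $\eta=\eta(d,\alpha,\gamma)>0$ with the following property. Let $G_1$ be $d$-regular and $\alpha$-tree-like with $\lambda(G_1)\le(1-\gamma)d$. Let $G_2$ be any graph on $n$ nodes, and let $|\cR|\le kn$ with $1\le k\le n^\eta$. Then ListAlign runs in time $2^{O(k)}n^{O(1)}$. Its list covers every $\pi$ such that $\mis(\pi)\le\eta n$ and $(u,\pi(u))\in\cR$ for all but $\eta n$ nodes $u$.
\end{theorem}

The guarantee for restricted alignment in \cite{feizi} concerns the expected alignment matrix of Erd\H{o}s--R\'enyi graphs with random candidates. Theorem \ref{thm:list} applies to each individual input in its class. It also has a consequence for unrestricted alignment.

\begin{corollary}\label{cor:expander}
Let $G_1$ be as in Theorem \ref{thm:list}. For every $G_2$ on $n$ nodes, a bijection with $O(\OPT)$ mismatches can be found deterministically in time $\exp(n^{1-c})$, where $c=c(d,\alpha,\gamma)>0$.
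\end{corollary}

The proofs are in Sections \ref{sec:pf-list} and \ref{sec:pf-expander}.

\section{WalkAlign Algorithm}\label{sec:walk}
When $G_1$ is nearly Ramanujan, candidates can be constructed much faster. Guessing the image of an arbitrary seed costs a factor $n$. If the seeds lie along a walk, each further seed usually costs only a constant factor.

Let $\eps\ge1/\log n$ and $\Lambda=n^\eps$. Since $\Lambda\ge e$, the notation $\Lambda^{O(1)}$ absorbs constant factors. For constants $C_0,\dots,C_3$ chosen in the proof, put $\theta=\Lambda^{-C_1}$, $L_0=\Lambda^{C_2}$ and $k=\Lambda^{C_3}$. Let $t$ be the largest integer with $q^t\le\theta n/20$, and put
\[
\mu=\theta q^t/n,\qquad m=\big\lceil\Lambda(\log n)^{2/3}/\mu\big\rceil,\qquad j=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad R=r\lceil\log_2N\rceil .
\]
Define $S_1(u)=\{w:A_t(u,w)>0\}$ and $S_2(v)=\{w':A'_t(v,w')>0\}$.

\begin{alg}[WalkAlign]\label{alg:walk}
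Enumerate all walks $w_1,\dots,w_m$ in $G_1$. Enumerate also all sequences $w'_1,\dots,w'_m$ in $V_2$ in which at most $C_0\eps m$ consecutive pairs are non-adjacent. For each choice, do the following.

{\bf Step 1, A Comparison Step:} Let $\cR_0$ consist of the pairs $(u,v)$ for which at least $m\mu/2$ indices $i$ satisfy both $w_i\in S_1(u)$ and $w'_i\in S_2(v)$.

{\bf Step 2, A Pruning Step:} Let $\cX$ consist of the states with head in $\cR_0$ from which at most $2L_0q^j$ walks of $j$ steps end with head in $\cR_0$.

{\bf Step 3, A Power Iteration Step:} For each $x_0\in\cX$, score every pair $(u,v)$ by the number of $R$-step walks inside $\cX$ that start at $x_0$ and end with head $(u,v)$. Run ListAlign on the $\lfloor kn\rfloor$ pairs with the highest scores.

Merge all the lists, and return a member with the fewest mismatches on the original input. If there is no member, return any bijection.
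\end{alg}

The set $\cR_0$ may contain $n^{2-o(1)}$ pairs that passed by chance. Step 2 stops walks from multiplying among these pairs, which allows Step 3 to reduce the number of candidates to $kn$.

\begin{theorem}\label{thm:main}
There are $\eps_0,C>0$, depending only on $d$ and $\alpha$, with the following property. Let $1/\log n\le\eps\le\eps_0$. Let $G_1$ be $d$-regular and $\alpha$-tree-like with $\lambda(G_1)\le2\sqrt q+\eps^2$, and let $G_2$ be any graph on $n$ nodes. Then WalkAlign runs in time
\[
n^{O(1)}\exp\big(n^{C\eps}\big),
\]
and its merged list covers every $\pi$ with $\mis(\pi)\le\eps n$. In particular, if $\OPT\le\eps n$, its output has at most $C\cdot\OPT$ mismatches.
\end{theorem}

The proof is in Section \ref{sec:pf-main}.

\begin{corollary}\label{cor:approx}
There is a deterministic polynomial-time algorithm which, given $G_1$ satisfying \eqref{eq:class} and any $G_2$ on $n$ nodes, returns a bijection with
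\[
O\Big(\frac{\log n}{\log\log n}\Big)\cdot\OPT
\]
mismatches. The ratio is $O(1)$ whenever $\OPT\le cn\log\log n/\log n$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $\eps=\log\log n/(C\log n)$, so that $n^{C\eps}=\log n$. If $\OPT>\eps n$, use \eqref{eq:trivial}.
\end{proof}

\section{Performance Over Random Regular Graphs}\label{sec:random}
For a random $G_1$, any two good alignments are close, so WalkAlign identifies the hidden one. In the next statement, $G_2$ may be chosen with full knowledge of $G_1$ and of the algorithm.

\begin{theorem}\label{thm:random}
Fix $d\ge3$. There are $\alpha,\eps_0,C>0$ such that, with probability $1-o(1)$, a uniformly random $d$-regular graph $G_1$ satisfies \eqref{eq:class} and has the following property. For every $\eps\in[1/\log n,\eps_0]$, every $G_2$, and every $\pi$ with $\mis(\pi)\le\eps n$, the output of WalkAlign differs from $\pi$ on at most $C\,\mis(\pi)$ nodes.
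\end{theorem}

To examine the dependence on $\eps$, we use random noise. Give each node $d$ half-edges, and let $M_1$ be a uniform perfect matching of the $N$ half-edges. Remove $\eps N/2$ uniformly chosen edges, where this number is an integer, and rematch their half-edges uniformly to obtain $M_2$. Let $G_1$ be the graph of $M_1$. Let $G_2$ be the graph of $M_2$, relabeled by a uniform permutation $\pi$. For a family $\cG$ of simple graphs, let $\PP$ be this law conditioned on $G_1,G_2\in\cG$. Let $\QQ$ be the law of two independent uniform members of $\cG$.

Many alignment methods compute an $n\times n$ affinity matrix $Z$ and round it by a linear assignment. We bound the signal in $Z$ when its entries are polynomials.

\begin{theorem}\label{thm:lower}
Fix $d\ge3$. There are $c,C>0$ and a family $\cG$ with the following properties. The family contains a $1-o(1)$ fraction of all $d$-regular graphs, and its members satisfy \eqref{eq:class}. Let $1/\log n\le\eps\le1/2$. Let the entries of $Z$ be polynomials of degree at most $n^{c\eps}$ in the adjacency matrix of $G_2$, with coefficients depending arbitrarily on $G_1$. Then
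\begin{equation}\label{eq:lower}
\EE_\PP\sum_uZ(u,\pi(u))\le e^{C/\eps}\big(\EE_\QQ\|Z\|_F^2\big)^{1/2}.
\end{equation}
If moreover $Z=\Phi(G_1)\Phi(G_2)^T$, where relabeling a graph $G$ permutes the rows of $\Phi(G)$ accordingly, then \eqref{eq:lower} also holds with $\PP$ in place of $\QQ$.
\end{theorem}

A permutation matrix that is correct on a positive fraction of the nodes would need a factor of order $\sqrt n$ in \eqref{eq:lower}. The factor $e^{C/\eps}$ is $n^{o(1)}$ as soon as $\eps\log n\to\infty$. Now an algorithm with ratio $o(\log n/\log\log n)$ would return $o(n)$ mismatches at some noise level $\eps\gg\log\log n/\log n$. By Lemma \ref{lem:asym}, it would recover almost every node. At that noise level, \eqref{eq:lower} holds for every polylogarithmic degree.

Theorems \ref{thm:random} and \ref{thm:lower} are proved in Sections \ref{sec:pf-random} and \ref{sec:pf-lower}.

\section{Conclusion}
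We showed that a locally tree-like, nearly Ramanujan graph of fixed degree can be aligned in polynomial time after $cn\log\log n/\log n$ arbitrary edits, with a number of mismatches within a constant factor of the optimum. The method replaces the alignment graph of \cite{feizi} by a non-backtracking version, in which a good alignment accounts for almost all the growth that short candidate lists allow. The results are asymptotic, and the constants are far from practical. The lower bound concerns polynomials and not all algorithms. It remains open whether tree-likeness can be dropped for Ramanujan graphs, and whether the running time of Theorem \ref{thm:main} can be achieved for all expanders of logarithmic girth.

\section{Proofs}\label{sec:proofs}
In Sections \ref{sec:pf-prelim}--\ref{sec:pf-main} we use the assumptions of Section \ref{sec:notation}. When we analyze a bijection $\pi$, we name the nodes of $G_2$ so that $\pi$ is the identity. Let $W_0$ be the set of nodes that meet a mismatch. Then $|W_0|=O(\mis(\pi))$, and every node outside $W_0$ has the same neighbors in both graphs. A state of the form $(e,e)$ is called \emph{true}.

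\subsection{Preliminary Lemmas}\label{sec:pf-prelim}
\begin{lemma}\label{lem:growth}
Let $i\le\alpha\log n$.
\begin{itemize}
\item[(a)] Every entry of $A_i$ is at most $2$.
\item[(b)] Suppose each node of $G_2$ lies in at most $L$ pairs of $\cR$. From any state, at most $2Lq^i$ walks of $i$ steps end with head in $\cR$.
\end{itemize}
\end{lemma}
\begin{proof}
A non-backtracking walk of length $i$ from $u$ to $w$ stays in a ball with at most one cycle. In this ball, at most one non-backtracking walk from $u$ to $w$ uses no edge of the cycle, and it is shorter than all the others. Any other walk goes to the cycle, follows it in one direction, and leaves toward $w$. It is determined by its direction and its length. This proves (a). For (b), there are at most $q^i$ choices for the walk in $G_2$, then $L$ choices for the endpoint in $G_1$, and then two choices for the walk in $G_1$.
\end{proof}

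For $W\subseteq V_1$, let $p_W(e,e')$ be the probability that the non-backtracking walk from $e$ is at $e'$ after $R=r\lceil\log_2N\rceil$ steps and has met no node of $W$.

\begin{lemma}\label{lem:survive}
There are $\delta_0,C>0$ such that the following holds if $|W|\le\delta n$ and $1/n\le\delta\le\delta_0$.
\begin{itemize}
\item[(a)] All but $C\delta n$ arcs $e$ satisfy $\sum_{e'}p_W(e,e')\ge n^{-C\delta}/2$.
\item[(b)] For at least half of the arcs $e$, all but $C\delta n$ arcs $e'$ satisfy $p_W(e,e')\ge n^{-C\delta}/(4N)$.
\end{itemize}
\end{lemma}
\begin{proof}
In this proof, norms and inner products use the uniform probability measure on arcs. Let $\Pi$ be the coordinate projection onto the arcs whose head is at distance more than $r$ from $W$. Then $\|\one-\Pi\one\|^2\le\beta$, where $\beta=d^{r+1}\delta$. We may assume $\beta\le1/64$. Put $M=\Pi P^r$, $E=P^r-J$ and $\ell=R/r$. Then $p_W\ge M^\ell$ entrywise.

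Write $f_i=M^i\one=a_i\one+g_i$ with $g_i\perp\one$. Since $f_{i+1}=\Pi(a_i\one+Eg_i)$ and $Eg_i\perp\one$, we have
\[
a_{i+1}\ge(1-\beta)a_i-\sqrt\beta\,\|g_i\|/4,\qquad \|g_{i+1}\|\le\sqrt\beta\,a_i+\|g_i\|/4 .
\]
By induction, $\|g_i\|\le2\sqrt\beta\,a_i$ and $a_{i+1}\ge(1-3\beta/2)a_i$. So $a_\ell\ge n^{-C\delta}$. By Chebyshev's inequality, $f_\ell\ge a_\ell/2$ outside a fraction $16\beta$ of the arcs. This proves (a).

The function $NM^i(e,\cdot)$ has mean $f_i(e)$. Let $g_i^e$ be its centered part. Then $\|g_0^e\|\le\sqrt N$ and
\[
g_{i+1}^e=E^T\big(f_i(e)(\Pi\one-\one)+\Pi g_i^e\big),\qquad\text{so}\qquad \|g^e_{i+1}\|\le\big(\sqrt\beta f_i(e)+\|g_i^e\|\big)/4 .
\]
We have $a_i\le2^{\ell-i}a_\ell$, $a_0=1$ and $2^\ell\ge N$. Hence the average of $\|g^e_\ell\|$ over $e$ is at most
\[
4^{-\ell}\sqrt N+\sqrt\beta\sum_{i<\ell}4^{i-\ell}a_i\le2\sqrt\beta\,a_\ell .
\]
So at least half of the arcs satisfy both $\|g_\ell^e\|\le8\sqrt\beta\,a_\ell$ and $f_\ell(e)\ge a_\ell/2$. For these arcs, $NM^\ell(e,\cdot)\ge a_\ell/4$ outside a fraction $O(\beta)$, again by Chebyshev's inequality.
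\end{proof}

\begin{lemma}\label{lem:correct}
There is $c>0$ such that the following holds. If $\mis(\pi)\le cn$ and a map $\sigma$ differs from $\pi$ on at most $n/(8d)$ nodes, then Step 4 of ListAlign turns $\sigma$ into a bijection that differs from $\pi$ on $O(\mis(\pi))$ nodes.
\end{lemma}
\begin{proof}
Let $u$ be at distance more than $3r$ from $W_0$. Then $A'_r(u,\cdot)=A_r(u,\cdot)$. We claim that
\begin{equation}\label{eq:sep}
\|A'_r(v,\cdot)-A_r(u,\cdot)\|_1\ge q^{r-1}\qquad\text{for all }v\ne u .
\end{equation}
This is clear if the two rows have disjoint supports. Otherwise $v$ is within distance $2r$ of $u$, and $A'_r(v,\cdot)=A_r(v,\cdot)$. In the ball of radius $3r$ around $u$, take the smallest connected subgraph that contains $u$, $v$ and the cycle, if there is one. Either this subgraph is the cycle, or one of $u,v$ is a leaf of it. So one of $u,v$ has an edge outside it. That edge is a bridge of the ball, and it leads to a tree that avoids the other node. The $q^{r-1}$ nodes reached in $r$ steps through this edge are at distance more than $r$ from the other node. This proves \eqref{eq:sep}.

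Let $W$ be the set on which the current map is wrong, with $|W|\le n/(8d)$. The inner sum in \eqref{eq:update}, as a function of $w'$, is within $\ell_1$ distance $2(A_r\one_W)(u)$ of $A_r(u,\cdot)$. So the update is correct at $u$ unless $(A_r\one_W)(u)\ge q^{r-1}/4=D_r/(4d)$. In that case $((A_r/D_r-J)\one_W)(u)\ge1/(8d)$. By \eqref{eq:r}, this happens for at most $|W|/2$ nodes.

The new map therefore has at most $|W|/2+O(\mis(\pi))$ errors, which is again at most $n/(8d)$ if $c$ is small. After $\lceil\log_2n\rceil$ rounds, the number of errors is an integer bounded by $1/(8d)+O(\mis(\pi))$. So it is $O(\mis(\pi))$. Passing to a bijection at most doubles it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:list}}\label{sec:pf-list}
Except in the running time, implied constants do not depend on $\eta$.

{\bf The weights.} Lemma \ref{lem:growth}(b) gives $B^g\one\le z^g\one$. Therefore $h\ge\one$ and
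\begin{equation}\label{eq:super}
Bh=z\big(h-\one+z^{-g}B^g\one\big)\le zh .
\end{equation}
Since $k\le n^\eta$, we also have $\log(z/q)=O(\eta)$.

{\bf Most true transitions are locked.} Step 1 removes at most $2\eta n$ pairs of the form $(u,u)$. Consider the subgraph of $G_1$ induced by the nodes $u\notin W_0$ for which $(u,u)$ remains in $\cR$. Its number of edges exceeds its number of nodes by at least $(d-2)n/2-O(\eta n)$. Repeatedly deleting nodes of degree at most one does not decrease this difference. The resulting graph $H$ has minimum degree at least two, and
\[
\sum_{u\in H}(\deg_Hu-2)\ge(d-2)n-O(\eta n).
\]
So all but $O(\eta n)$ nodes of $G_1$ have degree $d$ in $H$.

Identify the arcs of $H$ with true states. For such a state $x$, let $s(x)\ge1$ be its number of successors in $H$, and put
\[
\Delta(x)=\log\frac{zh(x)}{s(x)}-\frac1{s(x)}\sum_{y\in H:\ x\to y}\log h(y).
\]
By \eqref{eq:super} and concavity, $\Delta(x)\ge0$. The non-backtracking walk on $H$ is doubly stochastic, so the terms involving $h$ cancel when we sum over $x$. Thus
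\begin{equation}\label{eq:deficit}
\sum_{x\in H}\Delta(x)=\sum_{x\in H}\log\frac z{s(x)}=O(\eta n).
\end{equation}

Suppose that $s(x)=q$ and that $x$ does not prefer $y_1$, where $y_1,\dots,y_q$ are its successors in $H$. Put $p_i=h(y_i)/(zh(x))$. Some further successor has weight at least $h(y_1)$, so \eqref{eq:super} gives $2p_1+p_2+\dots+p_q\le1$. By the inequality of arithmetic and geometric means, $2p_1\cdots p_q\le q^{-q}$. This says that $\Delta(x)\ge(\log2)/q$.

By \eqref{eq:deficit}, all but $O(\eta n)$ arcs of $H$ therefore prefer all their successors in $H$. Applying this to reversed arcs as well, we see that at least $qN-O(\eta n)$ transitions within $H$ are locked.

{\bf The search finds $\pi$.} For each $e\to e'$, the locked transitions form a partial matching between the states over $e$ and those over $e'$. Hence $\|Q\|\le1$. The indicator $\chi$ of the arcs of $H$ satisfies $\chi^T(I-Q)\chi=O(\eta n)$. So its squared distance from $\cV$ is $O(\eta n/\tau)$, and some net point has $\|\xi-\chi\|^2=O(\eta n)$. Each node of $H$ at which the resulting map is wrong contributes at least $1/2$ to this squared norm. So the map has $O(\eta n)$ errors. For small $\eta$, Lemma \ref{lem:correct} shows that the list covers $\pi$.

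{\bf Running time.} We show that $\kappa=\dim\cV$ is at most $2dL$ on every input. A grid then provides a net of size $2^{O(k)}$.

For $f\perp\one$, inequality \eqref{eq:r} gives $\frac34\|f\|\le\|f-P^rf\|\le r\|f-Pf\|$. Also $\|f-Pf\|^2\le2f^T(I-P)f$. So every function $f$ on arcs, with mean $\bar f$, satisfies
\begin{equation}\label{eq:poincare}
\frac1q\sum_{e\to e'}(f_e-f_{e'})^2=2f^T(I-P)f\ge16\tau\sum_e(f_e-\bar f)^2 .
\end{equation}

Let the columns of $F$ be an orthonormal basis of $\cV$. Let $F_e$ consist of the at most $dL$ rows over $e$, and put $Y_e=(F_e^TF_e)^{1/2}$. Then $\sum_eY_e^2=I$. For $e\to e'$, reorder the rows of $F_e$ and $F_{e'}$ and insert zero rows, so that locked rows face each other and all other rows face zero rows. This changes neither $Y_e$ nor $Y_{e'}$. The squared Frobenius distances between these padded matrices sum to $2q\,\mathrm{Tr}(F^T(I-Q)F)\le2q\tau\kappa$.

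The Araki--Yamagami inequality \cite{ay} states that
\[
\|(X^TX)^{1/2}-(X'^TX')^{1/2}\|_F^2\le2\|X-X'\|_F^2 .
\]
It gives $q^{-1}\sum_{e\to e'}\|Y_e-Y_{e'}\|_F^2\le4\tau\kappa$. Applying \eqref{eq:poincare} entrywise, we get $\sum_e\|Y_e-\bar Y\|_F^2\le\kappa/4$. By averaging, some arc $e_0$ has $\sum_e\|Y_e-Y_{e_0}\|_F^2\le\kappa/2$. If $\Pi$ is the projection onto the kernel of $Y_{e_0}$, then
\[
\kappa-dL\le\mathrm{Tr}\,\Pi=\sum_e\|(Y_e-Y_{e_0})\Pi\|_F^2\le\kappa/2 .
\]
Hence $\kappa\le2dL$. \qed

\subsection{Proof of Corollary \ref{cor:expander}}\label{sec:pf-expander}
By \eqref{eq:trivial}, we may assume that an optimal $\pi$ has $\mis(\pi)\le\delta n$, for a small constant $\delta$. We may also assume $\eta\le1/2$. Choose $t=\Theta(\log n)$ with $t\le\alpha\log n$ and $D_t^2\le n^\eta$, and define $S_1,S_2$ with this $t$. By Lemmas \ref{lem:growth}(a) and \ref{lem:survive}(a), all but $O(\delta n)$ nodes satisfy
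\[
|S_1(u)\cap S_2(u)|\ge q^{t-1}n^{-O(\delta)}/4\ge n^{3c}
\]
for some $c\in(0,1/4)$. A random set of $\lceil n^{1-2c}\rceil$ nodes meets all these intersections with positive probability.

Enumerate all sets of $\lceil n^{1-2c}\rceil$ pairs $(w,w')$. For each set, let $\cR$ consist of those $(u,v)$ with $w\in S_1(u)$ and $w'\in S_2(v)$ for one of its pairs. Then $|\cR|\le nD_t^2\le n^{1+\eta}$, and we run ListAlign on $\cR$. One choice contains all but $O(\delta n)$ pairs $(u,u)$, so Theorem \ref{thm:list} applies. The total time is $\exp(O(n^{1-2c}\log n+n^\eta))$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}
For $\eps_0\le1/4$, the spectral assumption gives a gap $\gamma$ that depends only on $d$. The constants below do not depend on $\eps_0$, which is chosen last.

\begin{lemma}\label{lem:spread}
Under the assumptions of Theorem \ref{thm:main}, for all $1\le t\le\log_qn$ and $X\subseteq V_1$,
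\[
\|(A_t-D_tJ)\one_X\|_2\le C\Lambda^2q^{t/2}|X|^{5/6}.
\]
\end{lemma}
\begin{proof}
Let $T=A_1/(2\sqrt q)$, and define the Chebyshev polynomials by $U_i(\cos\phi)=\sin((i+1)\phi)/\sin\phi$. We use the standard identity \cite[Section 1.4]{dsv}
\[
q^{i/2}U_i(T)=A_i+A_{i-2}+A_{i-4}+\cdots .
\]
It gives $A_t=q^{t/2}p(T)$ with $p=U_t-U_{t-2}/q$. Put
\[
\omega(x)=\max\big\{\sqrt{(1-x^2)_+},\ 1/\log n\big\}.
\]
The nontrivial eigenvalues of $T$ satisfy $|x|\le\cosh\eps$. On this interval $|U_i(x)|\le(i+1)e^{i\eps}$. For $|x|<1$ we also have $|U_i(x)|\le(1-x^2)^{-1/2}$. Since $t\le2\log n$, it follows that $|p(x)|\le C\Lambda^2/\omega(x)$ at every nontrivial eigenvalue.

Let $\nu_u$ be the spectral measure of $T$ at a node $u$. We claim that
\begin{equation}\label{eq:edge}
\nu_u\{\omega\le\beta\}\le C\beta^3\qquad\text{for all }\beta>0 .
\end{equation}
By Lemma \ref{lem:growth}(a), $\int U_l\,d\nu_u\le(l+2)q^{-l/2}$ for $l\le\alpha\log n$. Recall that $U_aU_b=U_{|a-b|}+U_{|a-b|+2}+\dots+U_{a+b}$. So $U_i^2=\sum_{a=0}^iU_{2a}$, and $U_i^4=\sum_{l\le4i}c_lU_l$ with $0\le c_l\le(l+1)(i+1)$. Hence $\int U_i^4\,d\nu_u\le C(i+1)$ whenever $4i\le\alpha\log n$.

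Put $c=\min(\alpha/4,1/2)$. The claim is trivial unless $1/\log n\le\beta\le c$. In that range take $i+1=\lfloor c/\beta\rfloor$. If $\omega(x)\le\beta$, then either $|x|\ge1$, or $|x|=\cos\phi$ with $0<\phi\le1/(i+1)$. In both cases $|U_i(x)|\ge(i+1)/2$. Markov's inequality now gives \eqref{eq:edge}.

Summing over dyadic ranges, we obtain $\int_{\omega\le\beta}\omega^{-2}d\nu_u\le C\beta$. Split the nontrivial spectrum at $\omega=\beta$. Use the operator norm where $\omega>\beta$, and the triangle inequality over $u\in X$ on the rest. This gives
\[
\|(A_t-D_tJ)\one_X\|_2\le C\Lambda^2q^{t/2}\big(|X|^{1/2}/\beta+|X|\beta^{1/2}\big).
\]
Take $\beta=|X|^{-1/3}$.
\end{proof}

Fix $\pi$ with $\mis(\pi)\le\eps n$, and put $I(u,v)=S_1(u)\cap S_2(v)$.

{\bf True pairs have large intersections.} Apply Lemma \ref{lem:survive}(a) to $W_0$. For all but $O(\eps n)$ nodes $u$ and every $1\le t\le\log_qn$, at least $\Lambda^{-O(1)}q^t$ non-backtracking walks of length $t$ from $u$ avoid $W_0$. Call these nodes \emph{good}. The walks end in $I(u,u)$. Lemma \ref{lem:spread} gives $\sum_wA_t(u,w)^2\le C\Lambda^4q^t$. By the Cauchy--Schwarz inequality, $|I(u,u)|\ge\Lambda^{-C_1}q^t$ for a suitable $C_1$. This fixes $\theta$ and $t$, and good nodes satisfy
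\[
|I(u,u)|\ge\mu n .
\]

{\bf Few pairs have large intersections.} Let $\cR^+=\{(u,v):|I(u,v)|\ge\mu n/4\}$. Fix $v$, and let $X$ be its set of partners in $\cR^+$. Since $|S_2(v)|\le D_t\le\frac32q^t$, Lemma \ref{lem:spread} gives
\[
\frac{\theta q^t}4|X|\le\one_{S_2(v)}^TA_t\one_X\le\frac{D_t^2}n|X|+C\Lambda^2q^t|X|^{5/6}.
\]
The choice of $t$ gives $D_t^2/n\le\theta q^t/8$. So $|X|\le(C\Lambda^2/\theta)^6\le L_0$ for a suitable $C_2$.

{\bf The seeds.} We show that one of the enumerated choices succeeds. Let $w_1,\dots,w_m$ be a stationary simple random walk on $G_1$, and put $w_i'=w_i$. The expected number of its steps that are not edges of $G_2$ is $O(\eps m)$. So for a suitable $C_0$, this choice is among those enumerated with probability at least $1/2$.

Let $Y$ be the number of visits to a fixed set of density $\rho$. The Bernstein inequality for stationary reversible chains \cite{paulin} gives
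\[
\Pr(|Y-\rho m|\ge x)\le2\exp\Big(-\frac{\gamma x^2}{4\rho m+10x}\Big).
\]
Take $x=m\mu/4$. For $(u,v)\notin\cR^+$, apply the bound to $I(u,v)$. For a good node $u$, apply it to a subset of $I(u,u)$ of size $\lceil\mu n\rceil$. We conclude that a given pair outside $\cR^+$ enters $\cR_0$, and that a given good pair $(u,u)$ fails to enter it, each with probability at most
\[
p_0=2\exp\big(-c\Lambda(\log n)^{2/3}\big).
\]

{\bf Pruning keeps most true states.} Consider a true state whose head is good. By Lemma \ref{lem:growth}(b), at most $2L_0q^j$ walks of $j$ steps from it end with head in $\cR^+$. So it can be missing from $\cX$ only if its head is not in $\cR_0$, or one of at most $q^{2j}$ specified pairs outside $\cR^+$ is in $\cR_0$. This has probability at most $2q^{2j}p_0=o(\eps)$. Let $W_1$ consist of $W_0$ and of all nodes $u$ such that a true state with head $(u,u)$ lies outside $\cX$. With probability $1-o(1)$, we have $|W_1|=O(\eps n)$.

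{\bf The total score is small.} Fix a state $x_0$. For $i\le R$, consider the $i$-step walks from $x_0$ whose heads at times $1,\dots,i$ lie in $\cR^+$. Cut them into $O(1)$ pieces of length at most $\alpha\log n$. Lemma \ref{lem:growth}(b) shows that there are at most $\Lambda^{O(1)}q^i$ of them. This set of walks does not depend on the seeds.

Call any other $R$-step walk from $x_0$ inside $\cX$ \emph{stray}. Let $i\ge1$ be the first time at which its head is outside $\cR^+$. There are at most $\Lambda^{O(1)}q^i$ possibilities for the first $i$ steps. For each of them, the last head belongs to $\cR_0$ with probability at most $p_0$. For every choice of seeds, the definition of $\cX$ allows at most $(2L_0)^{R/j}q^{R-i+j}$ continuations. The expected number of stray walks is therefore at most
\[
R\,\Lambda^{O(1)}p_0\,(2L_0)^{R/j}q^{R+j}=q^R\exp\Big(O\big(\sqrt{\log n}\,\log\Lambda\big)-c\Lambda(\log n)^{2/3}\Big)=o(q^R).
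\]
By Markov's inequality, with probability $1-o(1)$, all but $o(n)$ true states $x_0$ produce a total score of at most $\Lambda^{O(1)}q^R$.

{\bf The candidates contain $\pi$.} Fix an enumerated choice of seeds for which this bound and the bound on $|W_1|$ both hold. Non-backtracking walks that avoid $W_1$ give walks of true states inside $\cX$. So Lemma \ref{lem:survive}(b) provides a true state $x_0\in\cX$ with two properties. The total score is at most $\Lambda^{O(1)}q^R$, and all but $O(\eps n)$ pairs $(u,u)$ have score at least $\Lambda^{-O(1)}q^R/n$.

At most $\Lambda^{O(1)}n$ pairs can reach the latter score. For a suitable $C_3$, all of them are passed to ListAlign. If $\eps_0$ is small, then $k\le n^\eta$, $\mis(\pi)\le\eta n$, and at most $\eta n$ true pairs are missing. By Theorem \ref{thm:list}, the list covers $\pi$.

{\bf Running time.} The number of enumerated choices is at most
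\[
n^2(2d^2)^mn^{C_0\eps m}\le n^2\exp\big(\Lambda^a(\log n)^{2/3}\big)
\]
for a constant $a$. Comparing $\Lambda^a$ with $(\log n)^{1/3}$ shows that the exponent is at most $\log n+\Lambda^{3a}$. Each choice takes time $2^{O(k)}n^{O(1)}$, since walks are counted by matrix multiplication. The total is $n^{O(1)}\exp(\Lambda^{O(1)})$. \qed

\subsection{Proof of Theorem \ref{thm:random}}\label{sec:pf-random}
With probability $1-o(1)$, a random $d$-regular graph has $\lambda(G_1)\le2\sqrt q+n^{-c}$ \cite{hy}, and each of its balls of radius $\lfloor\frac15\log_qn\rfloor$ has at most one cycle \cite[Lemma 2.1]{ls}. This gives \eqref{eq:class}.

We also need a robust form of asymmetry. Its proof follows the orbit counting used for exact automorphisms \cite{mw}; see \cite{owwz,gw} for related robust statements. We use the standard facts that the graph of a uniform matching of half-edges is simple with probability bounded away from zero, and is uniform given that it is simple.

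\begin{lemma}\label{lem:asym}
With probability $1-o(1)$, every permutation $\sigma$ of $V_1$ moves at most $4b+O(n/\log n)$ nodes, where $b$ is the number of edges that $\sigma$ sends to non-edges.
\end{lemma}
\begin{proof}
Let $\ell(u)$ be the length of the cycle of $\sigma$ through $u$, and put $a=\sum_u(1-1/\ell(u))$. Then $\sigma$ has $n-a$ cycles and moves at most $2a$ nodes. At most $2^nn^a$ permutations have a given value of $a$: mark one node in each cycle, and specify the images of the others.

Let $E$ be the set of edges that $\sigma$ sends to edges. Under the action of $\sigma$ on pairs, $E$ splits into full orbits and into $p$ maximal runs that are not full orbits. Call an orbit \emph{short} if it joins opposite nodes of an even cycle. Let $p'$ be the number of full orbits in $E$ that are not short. Given $\sigma$, the set $E$ is described by its short orbits, and by a first pair and a length for each of the other $p+p'$ parts. Since $n^i/i!\le e^n$ for all $i$, there are at most $C^n\binom{n^2}{p+p'}\le C^nn^{p+p'}$ choices.

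The set $E\cup\sigma E$ consists of $|E|+p$ edges of $G_1$. Any $i\le N/2$ given pairs are all edges with probability at most $Cd^{2i}/i!\le C^nn^{-i}$. So the expected number of pairs $(\sigma,E)$ with given values of $a,|E|,p,p'$ is at most $C^nn^{a+p'-|E|}$. With probability $1-o(1)$, every $\sigma$ therefore satisfies
\[
|E|-p'\le a+O(n/\log n).
\]
An orbit that contains $\{u,w\}$ and is not short has length at least $\max(\ell(u),\ell(w))$. Hence
\[
|E|-p'\ge\sum_{\{u,w\}\in E_1}\Big(1-\frac1{\max(\ell(u),\ell(w))}\Big)-b\ge\frac d2a-b .
\]
Since $d\ge3$, we get $a\le2b+O(n/\log n)$.
\end{proof}

Let $\hat\pi$ be the output of WalkAlign. By Theorem \ref{thm:main}, $\mis(\hat\pi)=O(\mis(\pi))$. The permutation $\pi^{-1}\hat\pi$ sends at most $\mis(\pi)+\mis(\hat\pi)$ edges to non-edges. For small $\eps_0$, Lemma \ref{lem:asym} shows that $\pi$ and $\hat\pi$ differ on at most $n/(8d)$ nodes. Apply Lemma \ref{lem:correct} to the starting map $\hat\pi$, once with target $\pi$ and once with target $\hat\pi$. The same corrected bijection is within $O(\mis(\pi))$ nodes of both. \qed

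\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}
We first show that rewiring contracts every function that is orthogonal to low degrees. The argument is the local-to-global method of \cite{ko}. Norms in this section are $L^2$ norms under uniform measures.

\begin{lemma}\label{lem:contract}
Let $1\le k\le\sqrt n$, and let $\varphi$ be a function of a uniform perfect matching $M$. Suppose that $\EE[\varphi(M)\mid S\subseteq M]=0$ for every partial matching $S$ with $k-1$ edges. Then
\[
\big\|\EE[\varphi(M_2)\mid M_1]\big\|^2\le2e^{-\eps k/2}\|\varphi\|^2 .
\]
\end{lemma}
\begin{proof}
For partial matchings $S$ with $i$ edges, put $g_i(S)=\EE[\varphi(M)\mid S\subseteq M]$. Let $a_i=\|g_i\|^2$ and $b_i=1-a_{i-1}/a_i$, with $b_i=1$ if $a_i=0$. Then $0\le b_i\le1$ and $b_k=1$. For $|S|=i+1$, let $\tilde g_i(S)$ be the average of $g_i$ over the $i$-edge subsets of $S$.

Given $i-1$ edges, two further disjoint edges form a uniform edge of the Kneser graph on the pairs of $N-2i+2$ points. This graph has degree $\binom{N-2i}2$, and its other eigenvalues are at most $1$. With $\beta_i=1/\binom{N-2i}2$, expanding the square gives
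\[
\|\tilde g_i\|^2\le\frac{a_i}{i+1}+\frac i{i+1}\big(a_{i-1}+\beta_i(a_i-a_{i-1})\big)=a_i\Big(1-\frac i{i+1}(1-\beta_i)b_i\Big).
\]
Since $a_i=\langle\tilde g_i,g_{i+1}\rangle$, the Cauchy--Schwarz inequality yields $b_{i+1}\ge\frac i{i+1}(1-\beta_i)b_i$. We have $\sum_{i\le N/2-2}\beta_i<1/2$. So $b_i\ge k/(2i)\ge k/N$ for $k\le i<N/2$. Therefore
\[
a_{(1-\eps)N/2}\le(1-k/N)^{\eps N/2-1}\|\varphi\|^2\le2e^{-\eps k/2}\|\varphi\|^2 .
\]
Given the retained edges, $M_1$ and $M_2$ are independent uniform completions. Jensen's inequality finishes the proof.
\end{proof}

{\bf The family.} Let $k\le\sqrt n$ and $x\ge1$. In the graph of a uniform matching, the expected number of subgraphs with $k$ edges spanning $k-x$ nodes is at most
\[
\binom n{k-x}2^{dk}(2k)^k(2/N)^k\le C^k(k/n)^x\le C^kn^{-x/2}.
\]
If $x>C'k/\log n$ with $C'$ large, this is at most $n^{-x/4}$. The sum over all such $k$ and $x$ is $o(1)$. Let $\cG$ consist of the simple $d$-regular graphs that have no such subgraph, and that satisfy \eqref{eq:class} and the conclusion of Lemma \ref{lem:asym}. It contains almost all $d$-regular graphs and is invariant under relabeling. A uniform matching gives a graph in $\cG$ with probability $\rho\ge c$. By conditional independence and Jensen's inequality, $M_1$ and $M_2$ both do so with probability at least $\rho^2$.

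{\bf A dimension bound.} Let $\cV_k$ be the space of functions on $\cG$ given by polynomials of degree at most $k$ that are invariant under the relabelings fixing node $1$. It is spanned by the numbers $\mathrm{emb}(H)$ of injective homomorphisms of rooted graphs $H$ with at most $k$ edges, where the root is sent to $1$. An isolated non-root node only contributes a constant factor. If a non-root leaf $y$ is attached to $x$, then regularity gives
\[
\mathrm{emb}(H)=(d-\deg_{H-y}x)\,\mathrm{emb}(H-y)-\sum_w\mathrm{emb}(H-y+xw),
\]
where $w\ne x$ runs over the nodes of $H-y$ not adjacent to $x$. By induction on the number of nodes, it suffices to use graphs $H$ whose non-root nodes have degree at least two, and which occur in some member of $\cG$.

For $2\le k\le\sqrt n$, such a graph has $O(1+k/\log n)$ nodes of degree at least three. It consists of cycle components and of $O(1+k/\log n)$ paths whose ends are these nodes or the root. The cycle lengths form an integer partition, for which there are $e^{O(\sqrt k)}$ choices. Each path is specified by its ends and its length. Let $D=\lfloor n^{c\eps}\rfloor$ with $c$ small. Then
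\begin{equation}\label{eq:dim}
\dim\cV_k\le e^{O(\sqrt k)}k^{O(1+k/\log n)}\le e^{C\sqrt k+\eps k/4}\qquad(2\le k\le D).
\end{equation}
For $k\le1$, the space contains only constants.

{\bf The bound.} Average $Z$ over relabelings of both graphs. This preserves the left side of \eqref{eq:lower} and does not increase the right side. Let $f(M_1,M_2)$ be the $(1,1)$ entry of the averaged matrix, evaluated on the graphs of $M_1$ and $M_2$. Extend $f$, and all members of $\cV_D$, by zero outside $\cG$. The left side of \eqref{eq:lower} is at most $n\rho^{-2}|\EE f(M_1,M_2)|$. Also $(\EE_\QQ\|Z\|_F^2)^{1/2}\ge n\|f\|$, where $\|f\|$ is computed for two independent uniform matchings.

Choose an orthonormal basis $(\varphi_i)$ of $\cV_D$ adapted to $\cV_0\subseteq\cV_1\subseteq\cdots$. Suppose that $\varphi_i$ first appears in $\cV_k$, with $k\ge1$, and let $|S|=k-1$. Average the indicator of $S\subseteq M$ over the permutations of half-edges within nodes and over the relabelings fixing $1$. On $\cG$, the result belongs to $\cV_{k-1}$. Since $\varphi_i$ is invariant, vanishes outside $\cG$, and is orthogonal to $\cV_{k-1}$, it satisfies the hypothesis of Lemma \ref{lem:contract}.

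Write $f=\sum_i\psi_i(M_1)\varphi_i(M_2)$, so that $\|f\|^2=\sum_i\|\psi_i\|^2$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:contract} and \eqref{eq:dim},
\[
|\EE f(M_1,M_2)|^2\le\|f\|^2\sum_{k\le D}2e^{-\eps k/2}\dim\cV_k\le e^{O(1/\eps)}\|f\|^2 .
\]
This proves \eqref{eq:lower}.

Finally, let $Z=\Phi(G_1)\Phi(G_2)^T$. Put $\Sigma=\Phi^T\Phi$ on $\cG$ and $\Sigma=0$ elsewhere. This matrix is invariant under relabeling. By conditional independence and Jensen's inequality,
\[
\EE_\PP\|Z\|_F^2\ge\EE\langle\Sigma(M_1),\Sigma(M_2)\rangle\ge\|\EE\Sigma\|_F^2=\rho^2\,\EE_\QQ\|Z\|_F^2 .
\]
This gives the last assertion. \qed

\end{document}
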